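\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\Large\bf Exact Post-Matching Randomization with General Treatment Types: A Matching Design and a Theta-Number Criterion
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Matched studies of treatment doses, including matched difference-in-differences (DID) studies, pair units that are near in covariates and far in dose, and then analyze the pairs as a randomized experiment. However, choosing pairs by their doses can destroy the randomization, even when all units share one dose distribution. For independently assigned doses, we determine when this can be avoided while discarding a vanishing fraction of the units. We make three contributions. First, we give a design, random greedy matching followed by a Gaussian thinning step, after which doses have exactly the within-pair distribution they would have if the pairs were fixed in advance. This holds in every finite population and for every treatment type. Second, let $G$ be any graph of permitted pairs on $N$ units, and let $\theta$ be Szegedy's theta number of $G$ divided by $N$. For treatments assigned by fair coins, the smallest fraction of units lost by an exact treated--control design lies between $\theta^2/4$ and $O\{\sqrt{\theta}\log(e/\theta)\}$, and both exponents are optimal. The same condition $\theta\to0$ permits any fixed pairing of dose quantile groups, for unknown dose distributions that are nearly constant within boundedly many strata. Third, for Gaussian covariates whose dimension diverges at any rate, these designs asymptotically attain the smallest mean squared distance available to any matching of at least half the units. In fixed dimension, with fair coins, no exact treated--control design with vanishing loss comes within a constant factor of the corresponding distance benchmark.
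\end{abstract}

\section{Introduction}

Matching is a standard way to make an observational study resemble a paired experiment. When the treatment is a dose, non-bipartite matching seeks pairs with similar covariates and very different doses \citep{lu2001,baiocchi2010}. \citet{heng2025} bring this design to difference-in-differences (DID). Their finite-population inference needs neither an outcome model nor units with static doses. It rests on a \emph{post-matching randomization condition}: given the pairs, the two dose trajectories in each pair are allocated by a fair coin, independently across pairs.

This condition can fail for two reasons. Paired units may have different dose distributions, which is the subject of sensitivity analysis \citep{rosenbaum2002}. In addition, exchanging the doses within a pair may change the pairs that the algorithm selects. The second problem, discussed by \citet{pashley2021} and named $Z$-dependence by \citet{pimentelhuang2024}, arises even in a randomized experiment. For binary treatments optimally matched on a scalar score, \citet{pimentelyu2024} correct for it by removing incompatible assignments from the reference distribution, at some cost in power. \citet{guo2023} and \citet{jin2026} justify the usual paired test asymptotically in a super-population, with one and up to three continuous covariates respectively, and the latter shows failure with four. These results leave a basic design question open. How near in covariates, and how far in dose, can pairs be if the paired randomization is to hold exactly?

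To answer this question, we construct an exact design and prove lower bounds that apply to every exact design. To our knowledge, this gives the first necessary and sufficient condition on a caliper for exact randomization with vanishing loss of units. Doses are assumed to be assigned independently throughout. The paper is organized as follows.

\begin{itemize}
\item In Section~\ref{sec:design}, we describe the design and show that it removes $Z$-dependence for binary, ordinal and continuous doses (Theorem~\ref{thm:exact}). It needs no model for the doses.

\item In Section~\ref{sec:theta}, we show that a single semidefinite program, a variant of the Lov\'asz theta number, determines whether almost all units can be retained (Theorems~\ref{thm:cheeger}--\ref{thm:iff}). The condition is necessary already for treated--control pairs under fair-coin assignment. It is sufficient for any fixed pairing of dose quantile groups when the dose distributions are nearly constant within boundedly many strata.

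\item In Section~\ref{sec:gauss}, we verify the condition for Gaussian covariates of diverging dimension at the smallest possible caliper, to first order (Theorem~\ref{thm:gauss}). In this setting exactness has no first-order cost in covariate distance.

\item In Section~\ref{sec:inference}, we deduce a finite-sample interval for the sample average DID ratio of \citet{heng2025}, for bounded outcome changes and bounded within-pair odds.
\end{itemize}
Proofs are in the Appendix.

\section{An Exact Matching Design for General Treatment Types}\label{sec:design}

\subsection{The Proposed Matching Design}

There are $N\ge2$ units. Unit $i$ has covariates $x_i$, dose trajectory $Z_i=(Z_i^0,Z_i^1)$ and dose change $\Delta_i^Z=Z_i^1-Z_i^0$. A \emph{caliper graph} $G$, built without the doses, lists the pairs that are close enough to be matched. A \emph{design} specifies the probability $q(M\mid z)$ of selecting each matching $M$ of $G$ when the trajectories are $z=(z_1,\dots,z_N)$. Its \emph{loss} is the expected fraction of unmatched units.

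Our design has three inputs. The first is a positive semidefinite $N\times N$ matrix $K$ with nonnegative entries that is \emph{supported on $G$}, meaning that $K_{ij}=0$ for distinct nonadjacent $i,j$. The second is a horizon $t>0$. The third is a label $(c_i,s_i)$ for each unit, computed from the doses, with class $c_i\in\{1,\dots,m\}$ and score $s_i\in\mathbb R$.

\begin{enumerate}[\bf Step 1.]
\item Let $r_{ij}=\tfrac12K_{ij}\one\{c_i=c_j\}(s_i-s_j)^2$. Give each unordered pair the time $E_{ij}/r_{ij}$, where the $E_{ij}$ are independent standard exponentials. Scan the pairs with times below $t$ in increasing order, and accept a pair if both units are still free. Call the result $M_0$. Let $T_i$ be the time at which $i$ was paired, with $T_i=t$ if it never was.

\item Set $Q_{ij}=K_{ij}\one\{c_i=c_j\}\min(T_i,T_j)$ for all $i,j$. Draw $h\sim \mathcal N(Qs,Q)$, and define $L_i(x)=\exp(h_ix-\tfrac12x^2\sum_jQ_{ij})$.

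\item Independently keep each $\{i,j\}\in M_0$ with probability
\[
\min\left\{1,\ \frac{L_i(s_j)L_j(s_i)}{L_i(s_i)L_j(s_j)}\right\}.
\]
The kept pairs form $M$.
\end{enumerate}
Step 2 is well defined because $Q$ is an entrywise product of three positive semidefinite matrices. We consider two choices of labels.

\begin{itemize}
\item \textbf{Ratio-type labels.} Use one class and $s_i=\Delta_i^Z$. If $G$ is complete, one may take the positive semidefinite kernel $K_{ij}=(\epsilon+\|x_i-x_j\|^2)^{-1}$ with $\epsilon>0$. Step 1 is then greedy matching on a randomized version of the ratio-type distance of \citet{heng2025}.

\item \textbf{Quantile-type labels.} Divide the units into $S\ge1$ strata without using the doses. In a stratum of size $n$, rank the dose changes, breaking ties by independent uniform variables, and put rank $R$ in group $\lceil 2mR/n\rceil$. A \emph{pattern} is a partition of the $2m$ groups into $m$ couples. Let $c_i$ be the couple containing the group of unit $i$, and let $s_i=\pm1$ indicate its upper or lower group. Run Steps 1--3 separately in each stratum. The design then \emph{follows the pattern}: every pair joins two coupled groups of one stratum.
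\end{itemize}
The pattern $k\leftrightarrow2m+1-k$ pairs the lowest dose changes with the highest. For $m\ge2$, the pattern $k\leftrightarrow k+m$ keeps every rank gap large. The groups serve only to form the pairs, and the analysis uses the original doses.

\subsection{Formulation of the Key Condition}

We condition throughout on the covariates and the potential outcome changes.

\begin{assumption}[Independent assignment]\label{ass:ind}
The trajectories are independent, and $Z_i$ has law $P_i$ with density $p_i$ relative to a common measure. The laws $P_i$ are otherwise arbitrary.
\end{assumption}

Let $z^{ij}$ be $z$ with entries $i$ and $j$ exchanged. We call a design \emph{exact} if
\begin{equation}\label{eq:swap}
q(M\mid z)=q(M\mid z^{ij})\qquad\text{for all }z,\ M\text{ and }\{i,j\}\in M.
\end{equation}
Let $\mathcal Z$ record $M$, the unordered trajectories in each pair, and the trajectories of the unmatched units. The next statement is the usual conditioning argument; compare \citet{basse2019} and \citet{pashley2021}.

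\begin{proposition}\label{prop:law}
Under Assumption~\ref{ass:ind} and an exact design, the pairs are independent given $\mathcal Z$. In a pair $\{i,j\}$ with trajectories $z\ne z'$,
\begin{equation}\label{eq:law}
P(Z_i=z,Z_j=z'\mid\mathcal Z)=\frac{p_i(z)p_j(z')}{p_i(z)p_j(z')+p_i(z')p_j(z)}.
\end{equation}
In particular, the post-matching randomization condition holds if $P_i=P_j$ in every pair.
\end{proposition}

Optimal matching need not be exact. Take four units with covariates $0,1,10,11$ and fair binary dose changes, and minimize the total of $(x_i-x_j)^2/(|\Delta_i^Z-\Delta_j^Z|+0.001)$. The matching $\{\{1,3\},\{2,4\}\}$ is selected only at $(1,1,0,0)$ and $(0,0,1,1)$. Its two pairs are therefore perfectly dependent, although there is no confounding.

\begin{theorem}[Exactness]\label{thm:exact}
For every $G$, $K$ and $t$ as above, and either choice of labels, Steps 1--3 define an exact design.
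\end{theorem}

The idea is that the likelihood of Step 1 couples the scores of different pairs only through the factor $\exp(s^TQs/2)$. The Gaussian draw cancels this factor. This is the Hubbard--Stratonovich transformation \citep{hubbard1959}, which \citet{bauerschmidt2019} also use to write spin systems as mixtures of product measures. What remains is one factor per unit, and the acceptance rule of \citet{metropolis1953} makes it symmetric within each kept pair.

\section{Retention, Distance and Inference under Exact Randomization}

\subsection{A Necessary and Sufficient Condition}\label{sec:theta}

The empty matching is exact, so the main issue is the loss. Call $K$ \emph{admissible} for $G$ if it is symmetric, entrywise nonnegative and supported on $G$, and
\begin{equation}\label{eq:adm}
y^TKy\ \ge\ \frac1N\Big(\sum_iy_i\Big)^2\qquad\text{for all }y\in\mathbb R^N.
\end{equation}
Define
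\[
\theta(G)=\min\big\{\max_iK_{ii}:\ K\text{ admissible for }G\big\}\in[1/N,1].
\]
This is a semidefinite program, and $N\theta(G)$ is the variant due to \citet{szegedy1994} of the theta number of \citet{lovasz1979}. Applying \eqref{eq:adm} to an indicator shows that $N\theta(G)$ is at least the size of any independent set.

Our \emph{benchmark} is the simplest assignment: all units start untreated, and each becomes treated by an independent fair coin. Let $\ell(G)$ be the smallest benchmark loss among exact designs on $G$ that form only treated--control pairs.

\begin{theorem}[The loss of the best exact design]\label{thm:cheeger}
For every graph $G$, with $a=\min\{1,\sqrt{2\theta(G)}\}$,
\[
\tfrac14\theta(G)^2\ \le\ \ell(G)\ \le\ a\{7+3\log_2(1/a)\}.
\]
Steps 1--3 achieve the upper bound. The exponents $2$ and $1/2$ of $\theta(G)$ cannot be improved.
\end{theorem}

For general treatments, measure the variation of the dose laws within strata by
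\[
\eta=\inf_{F_1,\dots,F_S}\ \frac1N\sum_{i=1}^Nd_{\rm TV}(P_i,F_{\sigma(i)}),
\]
where $\sigma(i)$ is the stratum of unit $i$ and the $F_\sigma$ are probability laws. Differences between strata are unrestricted. For example, the strata may be intervals of an index that determines the dose law.

\begin{theorem}[General treatment types]\label{thm:general}
Fix $G$, $S$ strata, a pattern of $2m$ groups, and $t\ge1$. There is a matrix $K$ for each stratum, depending only on $G$ and the strata, such that under Assumption~\ref{ass:ind} the design with quantile-type labels has loss at most
\[
\frac mt+Cmt\big[\eta^{1/2}+\{S\theta(G)\}^{1/10}\big].
\]
Here $C$ is an absolute constant.
\end{theorem}

In each stratum one can take the admissible matrix with the smallest maximum diagonal entry among those with row sums at most $2$. We now state the main result. Part (b) asks for less than exactness, since it concerns one assignment law and does not condition on the treatments of unmatched units.

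\begin{theorem}[Characterization]\label{thm:iff}
For any sequence of graphs $G_N$ on $N\to\infty$ units, the following are equivalent.
\begin{enumerate}[(a)]
\item $\theta(G_N)\to0$.
\item Under the benchmark, some designs on $G_N$ form only treated--control pairs, have loss tending to zero, and make all $2^{|M|}$ within-pair assignments equally likely given $M$.
\item For every pattern and $\varepsilon>0$ there is $\eta_0>0$ with the following property. For any stratifications with bounded $S$ and all large $N$, one exact design on $G_N$ follows the pattern and has loss at most $\varepsilon$ under every independent assignment with $\eta\le\eta_0$.
\end{enumerate}
\end{theorem}

\begin{Remark}
Having many permitted partners is not sufficient. On the balanced complete bipartite graph, ordinary matching has benchmark loss $O(N^{-1/2})$, but $\theta\ge1/2$. Conversely, large blocks of mutually close units are not necessary. If $G$ is $k$-regular with adjacency matrix $A$ and least eigenvalue $-\lambda$, then $(A+\lambda I_N)/(k+\lambda)$ is admissible, so $\theta\le\lambda/(k+\lambda)$. This tends to zero for some triangle-free graphs \citep{alon1994}. On those graphs, fixed blocks that respect the caliper have at most two units, and their benchmark loss is at least $1/2$.
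\end{Remark}

\subsection{Covariate Distance}\label{sec:gauss}

To see how small a caliper can be, we evaluate $\theta$ on random covariates. Exactness continues to hold for every realization of the covariates. Losses in this subsection are averaged over them.

\begin{proposition}\label{prop:sample}
Let $X_1,\dots,X_N$ be independent with law $\mu_N$, and let $G_N$ join $i$ and $j$ when $(X_i,X_j)$ lies in a symmetric set $\mathcal A_N$. Let $\kappa_N\ge0$ be a symmetric kernel with $\int\kappa_N(x,y)\,d\mu_N(y)=1$ for all $x$, whose operator on $L^2(\mu_N)$ is positive semidefinite. Let $(X,X')$ have density $\kappa_N$ relative to $\mu_N\otimes\mu_N$. If $P\{(X,X')\in\mathcal A_N\}\to1$ and $\kappa_N(X,X')/N\to0$ in probability, then $\E\theta(G_N)\to0$.
\end{proposition}

For Gaussian covariates and the population Mahalanobis distance, we may take the $X_i$ to be independent $\mathcal N(0,I_d)$. Put
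\[
\rho=\sqrt{1-N^{-2/d}},\qquad D_N=2d(1-\rho),\qquad
\overline D=\frac{\E\sum_{\{i,j\}\in M}\|X_i-X_j\|^2}{\E|M|}.
\]

\begin{theorem}[Gaussian covariates]\label{thm:gauss}
Let $N\to\infty$.
\begin{enumerate}[(i)]
\item If $d\to\infty$, every matching rule with $\E|M|\ge N/4$, exact or not, has $\overline D\ge\{1-o(\rho)\}D_N$.
\item If $d\to\infty$, there are calipers $C_N=\{1+o(\rho)\}D_N$ such that the graphs defined by $\|X_i-X_j\|^2\le C_N$ satisfy $\E\theta(G_N)\to0$. Hence, given a fixed pattern, bounded $S$ and a sequence $\eta_N\to0$, there are exact designs that follow the pattern, keep every pair within $C_N$, and have vanishing loss under independent assignments with $\eta\le\eta_N$.
\item If $d$ is fixed, any exact designs that form only treated--control pairs and have vanishing loss under the benchmark satisfy $\overline D/D_N\to\infty$.
\end{enumerate}
\end{theorem}

When $d\gg\log N$, all squared distances are near $2d$ and matching gains only $2d\rho$. The error $o(\rho)$ shows that exact designs attain this gain as well.

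\begin{Remark}\label{rem:block}
A simpler exact design forms covariate blocks and then pairs by dose alone within blocks. Its blocks must grow for the benchmark loss to vanish. If all blocks have at least $b\ge2$ units, then a random unit and a random other member of its block have expected squared distance at least $(1+\rho)b^{-1/(b-1)}D_N$. When $b\to\infty$ and $d=o(\log N)$, this is asymptotically $2D_N$.
\end{Remark}

\subsection{Design-based Inference}\label{sec:inference}

Deleting pairs by a rule based on $\mathcal Z$ preserves \eqref{eq:swap}, so we delete pairs with equal dose changes. Suppose that $I\ge1$ pairs remain. In pair $e=\{i,j\}$, let $z_e^+$ and $z_e^-$ be the trajectories with the larger and smaller dose change, and let $g_e=|\Delta_i^Z-\Delta_j^Z|$. Write $y_i(z)$ for the potential outcome change under trajectory $z$. The sample average DID ratio of the matched units and its estimator \citep{heng2025} are
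\[
\tau=\frac1{2I}\sum_{e}\sum_{i\in e}\frac{y_i(z_e^+)-y_i(z_e^-)}{g_e},\qquad
\widehat\tau=\frac1I\sum_{e=\{i,j\}}\frac{y_i(Z_i)-y_j(Z_j)}{\Delta_i^Z-\Delta_j^Z}.
\]

\begin{proposition}\label{prop:ci}
Suppose that Assumption~\ref{ass:ind} holds, the design is exact, $|y_i(z)|\le\bar y$, and the odds in \eqref{eq:law} lie in $[1/\Gamma,\Gamma]$. Then, with probability at least $1-\alpha$ given $\mathcal Z$,
\[
|\widehat\tau-\tau|\le\frac{2\bar y}{I}\left[\frac{\Gamma-1}{\Gamma+1}\sum_e\frac1{g_e}+\Big\{2\log(2/\alpha)\sum_e\frac1{g_e^2}\Big\}^{1/2}\right].
\]
If $\Gamma=1$, then $\E(\widehat\tau\mid\mathcal Z)=\tau$.
\end{proposition}

When the $p_i$ are unequal but known, Step 3 can be repeated with $p_i$ in place of $L_i$. Both allocations in a surviving pair then have the same weight, so the coins are exactly fair. Each pair is lost with conditional probability at most $(\Gamma-1)/(\Gamma+1)$.

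\section{Discussion}

Under independent assignment, pairs can be chosen for their dose contrast and still be analyzed as though they had been fixed in advance. The theta number of the caliper graph determines, in the sense of Theorem~\ref{thm:iff}, whether this is possible with vanishing loss.

Several limits should be noted. Exactness removes $Z$-dependence, but differences between $P_i$ and $P_j$ remain in \eqref{eq:law}. The lower bounds concern exact randomization and do not exclude asymptotically valid inference after other designs. Our retention bounds cover the benchmark and quantile-type labels; for general ratio-type labels we prove only exactness. Finally, the constants are not optimized, we do not know whether the logarithm in Theorem~\ref{thm:cheeger} is needed, and retention at moderate sample sizes remains to be studied.

\appendix
\section{Proofs}

\subsection{Proposition~\ref{prop:law}, Theorem~\ref{thm:exact} and Proposition~\ref{prop:ci}}

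\begin{proof}[Proof of Proposition~\ref{prop:law}]
The joint density of $(M,Z)$ is $q(M\mid z)\prod_ip_i(z_i)$. By \eqref{eq:swap}, the first factor is constant on the assignments compatible with $\mathcal Z$. Normalizing the second gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix the labels. Step 1 returns $(M_0,T)$ precisely when the pairs of $M_0$ have the stated times and every other pair $\{i,j\}$ has a time exceeding $\min(T_i,T_j)$, up to a null set. Relative to counting measure for $M_0$ and Lebesgue measure for its times, the density is
\[
\prod_{\{i,j\}\in M_0}r_{ij}\,\exp\Big\{-\sum_{i<j}r_{ij}\min(T_i,T_j)\Big\}
=\prod_{\{i,j\}\in M_0}r_{ij}\,\exp\Big(\tfrac12s^TQs-\tfrac12\sum_{i,j}Q_{ij}s_i^2\Big).
\]
The density of $\mathcal N(Qs,Q)$ relative to $\mathcal N(0,Q)$ is $\exp(s^Th-\tfrac12s^TQs)$, even if $Q$ is singular. Given $(c,T)$, the matrix $Q$ does not involve $s$. Thus, relative to a measure that depends on the labels only through $c$, the density of $(M_0,T,h)$ is
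\begin{equation}\label{eq:dens}
\prod_{\{i,j\}\in M_0}r_{ij}\ \prod_{i=1}^NL_i(s_i).
\end{equation}
Multiply by the probabilities of the decisions in Step 3. For a kept pair $\{i,j\}$, the scores $s_i,s_j$ then occur only in
\[
r_{ij}\min\{L_i(s_i)L_j(s_j),\ L_i(s_j)L_j(s_i)\},
\]
which is symmetric in them. Integrating out $(M_0,T,h)$, the probability of any $M\ni\{i,j\}$ is unchanged by exchanging the labels of $i$ and $j$ when $c_i=c_j$. When $c_i\ne c_j$, both probabilities are zero.

For ratio-type labels this is \eqref{eq:swap}. For quantile-type labels, exchanging the trajectories and tie-breaking variables of two units in one stratum exchanges their labels and leaves the other labels unchanged. Averaging over the exchangeable tie-breaking variables gives \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Let $\epsilon_e=1$ if unit $i$ of $e=\{i,j\}$ receives $z_e^+$, and $\epsilon_e=-1$ otherwise. Then $\widehat\tau-\tau=I^{-1}\sum_e\epsilon_e\nu_e$, where
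\[
\nu_e=\frac{y_i(z_e^+)+y_i(z_e^-)-y_j(z_e^+)-y_j(z_e^-)}{2g_e},\qquad|\nu_e|\le\frac{2\bar y}{g_e}.
\]
By Proposition~\ref{prop:law}, the signs are independent given $\mathcal Z$, with means at most $(\Gamma-1)/(\Gamma+1)$ in absolute value. Hoeffding's inequality completes the proof.
\end{proof}

\subsection{The Greedy Step}

In this subsection $s_i=\pm1$, the matrix $K$ is admissible, and $\max_iK_{ii}\le\delta$. Call random labels \emph{balanced} if they are independent across units and each $s_i$ is a fair sign given $c_i$.

Let $U(u)$ be the set of units that are free at time $u$. Let $V(u)$ be the $N\times m$ matrix with entry $s_i$ in position $(i,c_i)$ for $i\in U(u)$, and zeros elsewhere. Write $\|V\|_K^2=\tr(V^TKV)$ and $\Phi(u)=\|V(u)\|_K^2$. The first lemma uses the alternating-path property of greedy matching familiar from \citet{karp1990}.

\begin{lemma}\label{lem:stable}
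Changing the label of one unit $k$ and any of the variables $E_{kj}$ changes $V(u)$ by a sum of two matrices, each with a single nonzero entry equal to $\pm1$. For balanced labels, $\E\Phi(u)\le2N\delta$ for all $u$.
\end{lemma}

\begin{proof}
Compare a run with the run in which $k$ is unavailable from the start. Their free sets always differ in exactly one unit. This holds initially. A pair accepted in both runs, or in neither, does not affect the difference. A pair accepted in only one run consists of the exceptional unit and a unit free in both runs, and the latter becomes the new exceptional unit. The run without $k$ does not depend on the inputs of $k$, so the first claim follows by making this comparison twice.

For balanced labels, reversing all signs preserves their law and the rates, and negates $V(u)$. Hence $\E V(u)=0$. The blocks $(c_k,s_k,(E_{jk})_{j<k})$ are independent. Let $V^{(k)}$ be the result of resampling block $k$. The first claim gives $\|V-V^{(k)}\|_K\le2\sqrt\delta$. The Efron--Stein inequality \citep{boucheron2013}, applied to each entry of $K^{1/2}V$, gives
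\[
\E\Phi(u)\le\tfrac12\sum_k\E\|V-V^{(k)}\|_K^2\le2N\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:free}
For any law of the labels, if $\E\Phi(u)\le N\varphi$ for all $u$, then
\[
f(u):=\E|U(u)|/N\le\frac m{m+u}+\sqrt{m\varphi}.
\]
\end{lemma}

\begin{proof}
Each pair of free units is accepted at rate $r_{ij}=K_{ij}\one\{c_i=c_j\}(1-s_is_j)$, which removes two units. Let $U_c$ be the set of free units in class $c$. By \eqref{eq:adm} and the Cauchy--Schwarz inequality,
\[
Nf'(u)=-\E\sum_c\one_{U_c}^TK\one_{U_c}+\E\Phi(u)\le-\frac{\E|U(u)|^2}{mN}+N\varphi.
\]
Thus $f'\le-f^2/m+\varphi$ and $f(0)=1$. The stated bound is at least $1$ at zero and satisfies the reverse differential inequality, so it dominates $f$.
\end{proof}

\begin{lemma}\label{lem:robust}
Suppose also that $K$ has row sums at most $2$. Suppose that the labels can be coupled with balanced labels so that at most $\beta N$ labels differ in expectation. For $t\ge1$, the loss of Steps 1--3 is at most $m/t+(4\sqrt m+27t)\sqrt{\delta+\beta}$.
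\end{lemma}

\begin{proof}
Put $\gamma=\delta+\beta$, and let $V^\circ$ be the process with the balanced labels and the same $E_{ij}$. If $n_0$ labels differ, Lemma~\ref{lem:stable} shows that the absolute entries of $V-V^\circ$ sum to at most $2n_0$. Each is at most $2$, and $\|K\|_{\rm op}\le2$, so $\|V-V^\circ\|_K^2\le8n_0$. Therefore $\E\Phi(u)\le4N\delta+16N\beta\le16N\gamma$. By Lemma~\ref{lem:free}, Step 1 loses at most $m/t+4\sqrt{m\gamma}$.

Step 3 deletes $\{i,j\}$ with probability at most $2|h_i-h_j|$, so it loses at most $4\E\sum_i|h_i|$ units. Since $(Qs)_i=\int_0^{T_i}\{KV(u)\}_{i,c_i}\,du$,
\[
\E\sum_i|(Qs)_i|\le\int_0^t\E\sqrt{2N\Phi(u)}\,du\le Nt\sqrt{32\gamma}.
\]
Also $\E|h_i-(Qs)_i|\le\sqrt{\delta t}$. Adding the bounds and using $4(\sqrt{32}+1)<27$ proves the lemma.
\end{proof}

\subsection{Theorems~\ref{thm:cheeger}--\ref{thm:iff}}

The next lemma constructs admissible matrices.

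\begin{lemma}\label{lem:scale}
Let $A$ be positive semidefinite, entrywise nonnegative and supported on $G$. Let its row sums be $w_i$, with mean $\bar w$. For every $\xi>0$,
\begin{equation}\label{eq:scale}
\theta(G)\le\xi\bar w+\frac{\#\{i:w_i<1/2\}}N+\frac{4\tr A}{\xi N}.
\end{equation}
If all $w_i=1$ and $\tr A=\varepsilon N$, then some admissible matrix has diagonal at most $2\sqrt\varepsilon$ and row sums at most $2$.
\end{lemma}

\begin{proof}
Let $B=\{i:A_{ii}\ge\xi w_i^2\}$, and form $A'$ by adding $1/\xi$ to the diagonal entries indexed by $B$. Its row sums $w_i'$ are positive, with mean $\bar w'=\bar w+|B|/(\xi N)$. By the Cauchy--Schwarz inequality, $(x^Tw')^2=(x^TA'\one)^2\le N\bar w'\,x^TA'x$ for all $x$. Hence $K_{ij}=\bar w'A'_{ij}/(w_i'w_j')$ is admissible.

We have $K_{ii}\le\xi\bar w'$ for every $i$. Outside $B$ this holds by definition, and on $B$ it follows from $A'_{ii}\le w_i'$ and $w_i'\ge1/\xi$. Since $|B|\le\#\{i:w_i<1/2\}+4\tr A/\xi$, this proves \eqref{eq:scale}.

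If all $w_i=1$, take $\xi=\sqrt\varepsilon$. Then $|B|\le\xi N$ and $\bar w'\le2$. As every $w_j'\ge1$, the row sums of $K$ are at most $\bar w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheeger}]
Code the treatments by signs $s_i$.

\emph{Lower bound.} Take an exact treated--control design with loss $\varepsilon$. Let $\Pi_{ij}=P(\{i,j\}\in M)$ for $i\ne j$, and $\Pi_{ii}=P(i\text{ is unmatched})$. Split $s=s^M+s^U$ into its matched and unmatched coordinates. By Proposition~\ref{prop:law}, given $\mathcal Z$, the vector $s^U$ is fixed, and $s^M$ has mean zero and covariance $\sum_{\{i,j\}\in M}(e_i-e_j)(e_i-e_j)^T$, where the $e_i$ are the coordinate vectors. This covariance has expectation $I_N-\Pi$, while $\E ss^T=I_N$. Therefore
\begin{equation}\label{eq:psd}
\Pi=\E\,s^U(s^U)^T\succeq0.
\end{equation}
The matrix $\Pi$ has unit row sums and trace $\varepsilon N$. Lemma~\ref{lem:scale} gives $\theta(G)\le2\sqrt\varepsilon$.

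\emph{Upper bound.} We may assume $a<1$. Use one class, an optimal $K$, and $t=2^J$ with $J=\lceil\log_2(1/a)\rceil$. The design is exact by the proof of Theorem~\ref{thm:exact}. Lemmas~\ref{lem:stable} and~\ref{lem:free} give $\E\Phi(u)\le Na^2$ and $f(u)\le(1+u)^{-1}+a$. Step 1 therefore loses at most $2a$.

By \eqref{eq:dens}, the law of $s$ given $(M_0,T,h)$ is proportional to $e^{s^Th}\prod_{\{i,j\}\in M_0}\one\{s_i\ne s_j\}$. For $e=\{i,j\}\in M_0$, put $H_e=|h_i-h_j|$. The conditional probability that $e$ is deleted is $1-\exp(-H_e)/\cosh H_e=\tanh H_e$. Moreover,
\[
\E(s^Th\mid M_0,T,h)=\sum_{e\in M_0}H_e\tanh H_e+\sum_{i\in U(t)}h_i\tanh h_i\ \ge\ \sum_{e\in M_0}\tanh^2H_e.
\]
On the other hand, $\E s^Th=\E s^TQs=\int_0^t\E\Phi(u)\,du\le Na^2t$.

This argument applies with any horizon $u\le t$. Given the labels and the $E_{ij}$, a pair formed by time $u$ has the same two rows of $Q$ under both horizons, and hence the same law of $H_e$. Consequently
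\[
\E\sum_{e\text{ formed by time }u}\tanh^2H_e\le Na^2u\qquad(u\le t).
\]
At most $N/2$ pairs form in $[0,1]$. By the Cauchy--Schwarz inequality, at most $Na/\sqrt2$ of them are deleted in expectation. For $1\le k\le J$, the expected number formed in $(2^{k-1},2^k]$ is at most $N(2^{1-k}+a)/2\le N2^{1-k}$, so at most $\sqrt2Na$ of them are deleted in expectation. The total loss is at most $a(2+\sqrt2+2\sqrt2J)\le a\{7+3\log_2(1/a)\}$.

\emph{Exponents.} For disjoint cliques of size $b$, we have $\theta=1/b$: use the matrix with entries $1/b$ within cliques, and the independent-set bound. The excess of one arm in each clique must be discarded, so $\ell\ge\E|s_1+\dots+s_b|/b$, which has order $b^{-1/2}$.

Next let $G$ be complete except for an independent set of $xN$ units, so that $\theta\ge x$. Choose a uniformly random maximum treated--control matching of the complete graph, and delete the pairs outside $G$. This design is exact and has loss at most $N^{-1/2}+x^2$. Let $N\to\infty$ and then $x\to0$.
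\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider a stratum $\sigma$ of size $n$, with induced graph $G_\sigma$ and $\theta_\sigma=\theta(G_\sigma)$. Restricting an admissible matrix and multiplying by $N/n$ shows that $\theta_\sigma\le N\theta(G)/n$. By \eqref{eq:psd}, Lemma~\ref{lem:scale} and the upper bound in Theorem~\ref{thm:cheeger}, the graph $G_\sigma$ has an admissible matrix with row sums at most $2$ and diagonal at most $2\sqrt{\ell(G_\sigma)}\le C\theta_\sigma^{1/5}$. We use such a matrix.

Fix a law $F$, and let $\eta_\sigma$ be the mean of $d_{\rm TV}(P_i,F)$ in the stratum. Couple the $Z_i$ with independent $Z_i^\circ\sim F$ so that $n\eta_\sigma$ of them differ in expectation. Let $W_i$ be the tie-breaking variables, and define
\[
\psi(z,w)=F\{\Delta^Z<z^1-z^0\}+wF\{\Delta^Z=z^1-z^0\}.
\]
Let $k_i'$ and $k_i^\circ$ indicate which of $2m$ equal subintervals of $[0,1]$ contain $\psi(Z_i,W_i)$ and $\psi(Z_i^\circ,W_i)$, respectively. The $k_i^\circ$ are independent and uniform, so they give balanced labels.

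Let $k_i$ be the rank group used by the design. For each $k<2m$, the sets $\{i:k_i\le k\}$ and $\{i:k_i'\le k\}$ are initial segments of the same ordering, and the first has size $\lfloor kn/(2m)\rfloor$. Their symmetric difference therefore has expected size at most $n\eta_\sigma+\sqrt n/2+1$. Sum over $k$, and add the units with $k_i'\ne k_i^\circ$. Lemma~\ref{lem:robust} then applies with
\[
\beta=2m\eta_\sigma+3m/\sqrt n\le2m\eta_\sigma+3m\sqrt{\theta_\sigma}.
\]
So the stratum has loss at most $m/t+Cmt(\eta_\sigma^{1/2}+\theta_\sigma^{1/10})$. The size-weighted mean of the $\theta_\sigma$ is at most $S\theta(G)$. Jensen's inequality and an infimum over the laws $F$ finish the proof.
\end{proof}

We next use semidefinite duality in the following form. For a symmetric matrix $R$ with zero diagonal,
\begin{equation}\label{eq:dual}
\min\{\tr\Xi:\ \Xi\text{ diagonal},\ R+\Xi\succeq0\}=\max\{-\tr(R\Sigma):\ \Sigma\succeq0,\ \Sigma_{ii}=1\}.
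\end{equation}
Both programs are strictly feasible. By Grothendieck's inequality \citep[see][]{alonnaor2006}, their value is at most $2\|R\|_{\infty\to1}$, where $\|R\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^N}x^TRy$.

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:general} gives (a)$\Rightarrow$(c). For (c)$\Rightarrow$(b), take $S=m=1$ under the benchmark, and let $\varepsilon\to0$ slowly. Each pair joins the lower and upper halves of the ranks, so the expected number of pairs with equal treatments is $O(\sqrt N)$. Delete them and apply Proposition~\ref{prop:law}.

For (b)$\Rightarrow$(a), let $\varepsilon$ be the larger of the loss and $1/N$. The event $\mathcal E$ that at most $2\varepsilon N$ units are unmatched depends only on $M$ and has probability at least $1/2$. Let $R_{ij}=P(\{i,j\}\in M\mid\mathcal E)$, with $R_{ii}=0$. Its row sums satisfy $w_i\le1$ and $\sum_i(1-w_i)\le2\varepsilon N$. For $y\in[-1,1]^N$ and $b>0$, condition (b) and Jensen's inequality give
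\[
\sum_{i<j}R_{ij}\log\cosh\{b(y_i-y_j)\}\le\log\E\big(e^{by^Ts^M}\mid\mathcal E\big)\le\log2+2b\varepsilon N+\tfrac12b^2\|y\|^2.
\]
The last step uses $y^Ts^M\le y^Ts+2\varepsilon N$ on $\mathcal E$. Since $\log\cosh x\ge x^2/2-x^4/12$, the left side is at least
\[
\tfrac12b^2(\|y\|^2-2\varepsilon N-y^TRy)-\tfrac23b^4N.
\]
Taking $b=\varepsilon^{1/3}$ yields $-y^TRy\le9N\varepsilon^{1/3}$ on the whole cube.

We now use truncated Gaussian rounding, as in \citet{charikar2004}. For a correlation matrix $\Sigma$, let $g\sim\mathcal N(0,\Sigma)$, and let $\tilde g$ be $g$ with its coordinates clipped to $[-L,L]$. As $\|R\|_{\rm op}\le1$,
\[
-\tr(R\Sigma)=-\E g^TRg\le9L^2N\varepsilon^{1/3}+2N\{\E(g_1-\tilde g_1)^2\}^{1/2}.
\]
With $L=\varepsilon^{-1/12}$, this is $o(N)$ uniformly in $\Sigma$. By \eqref{eq:dual}, $A=R+\Xi$ is positive semidefinite for some diagonal $\Xi$ of trace $o(N)$. This $A$ is nonnegative and supported on $G_N$, its mean row sum is at most $1+o(1)$, and only $o(N)$ of its rows sum to less than $1/2$. By \eqref{eq:scale}, $\limsup\theta(G_N)\le\xi$ for every $\xi>0$.
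\end{proof}

\subsection{Proposition~\ref{prop:sample}, Theorem~\ref{thm:gauss} and Remark~\ref{rem:block}}

For a kernel $\phi$, let $\|\phi\|_{\infty\to1}$ be the supremum of $\iint f(x)\phi(x,y)g(y)\,d\mu\,d\mu$ over $|f|,|g|\le1$. The following sampling bound uses the symmetrization approach of \citet{rudelson2007}.

\begin{lemma}\label{lem:cut}
Let $\phi$ be a bounded symmetric kernel, and let the $X_i$ be independent with law $\mu$. Put $R_{ij}=\phi(X_i,X_j)/N$ for $i\ne j$, and $R_{ii}=0$. Then
\[
\E\|R\|_{\infty\to1}\le4N\|\phi\|_{\infty\to1}+16\sqrt N\|\phi\|_2.
\]
\end{lemma}

\begin{proof}
Symmetrization and contraction \citep[Chapter 11]{boucheron2013} give, for a uniformly bounded separable class of functions and independent fair signs $\epsilon_j$,
\begin{equation}\label{eq:sym}
\E\sup_f\sum_{j\le n}|f(X_j)|\le n\sup_f\int|f|\,d\mu+2\E\sup_f\sum_{j\le n}\epsilon_jf(X_j).
\end{equation}
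The matrix $R$ is four times the average, over subsets $B$ of the units, of its restrictions to $B\times B^c$. Fix $B$, and let $f_x(y)=\sum_{i\in B}x_i\phi(X_i,y)$ for sign vectors $x$. Conditioning on $(X_i)_{i\in B}$ and applying \eqref{eq:sym},
\[
\E\sup_x\sum_{j\notin B}|f_x(X_j)|\le N\,\E\sup_x\int|f_x|\,d\mu+2\sum_{i\in B}\E\Big|\sum_{j\notin B}\epsilon_j\phi(X_i,X_j)\Big|.
\]
The last term is at most $2N^{3/2}\|\phi\|_2$. Also
\[
\sup_x\int|f_x|\,d\mu=\sup_{|g|\le1}\sum_{i\in B}\Big|\int\phi(X_i,y)g(y)\,d\mu(y)\Big|.
\]
By \eqref{eq:sym} again, its expectation is at most $N\|\phi\|_{\infty\to1}+2\sqrt N\|\phi\|_2$. Combine these bounds and multiply by $4/N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Choose $b=o(N)$ so that $\tilde\kappa=\kappa_N\one_{\mathcal A_N}\one\{\kappa_N\le b\}$ satisfies $\varepsilon_N:=\|\kappa_N-\tilde\kappa\|_1\to0$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be the two operators. The kernel of $\tilde{\mathcal T}^k$, for $k\ge1$, is bounded by $b$ and has $L^1$ norm at most $1$. By telescoping, it is within $k\varepsilon_N$ in $L^1$ of the kernel of $\mathcal T^k$.

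Fix $\zeta>0$ and a polynomial $p$ with $p(0)=0$ and $|x-p(x)^2|\le\zeta$ on $[0,1]$. Constants $C_p$ depend only on $p$. Let $\lambda$ be the kernel of $p(\tilde{\mathcal T})^2$. It is a Gram kernel bounded by $C_pb$, so the matrix $\Lambda=\{\lambda(X_i,X_j)/N\}$ is positive semidefinite with trace $o(N)$.

Put $\phi=\tilde\kappa-\lambda$. Then $\|\phi\|_2^2\le C_pb$. Since the spectrum of $\mathcal T$ lies in $[0,1]$,
\[
\|\phi\|_{\infty\to1}\le\|\mathcal T-p(\mathcal T)^2\|_{\rm op}+C_p\varepsilon_N\le\zeta+o(1).
\]
With $R$ as in Lemma~\ref{lem:cut}, equation \eqref{eq:dual} gives a diagonal $\Xi$ with $R+\Xi\succeq0$ and $\E\tr\Xi\le8\zeta N+o(N)$.

The matrix $A=\Lambda+R+\Xi$ is positive semidefinite. Its off-diagonal entries are $\tilde\kappa(X_i,X_j)/N$, so it is nonnegative and supported on $G_N$. Given $X_i$, the off-diagonal sum in row $i$ has mean $(1-1/N)\int\tilde\kappa(X_i,y)\,d\mu_N(y)$ and variance at most $b/N$. It therefore tends to $1$ in $L^1$. By \eqref{eq:scale},
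\[
\limsup\E\theta(G_N)\le\xi(1+8\zeta)+32\zeta/\xi.
\]
Take $\xi=\sqrt\zeta$ and let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\mu=\mathcal N(0,I_d)$. For $0<r<1$, the Gaussian pair with cross-covariance $rI_d$ has density $\kappa_r$ relative to $\mu\otimes\mu$, where
\begin{equation}\label{eq:mehler}
\log\kappa_r(x,y)=-\frac d2\log(1-r^2)-\frac{r\|x-y\|^2}{2(1-r^2)}+\frac{r(\|x\|^2+\|y\|^2)}{2(1+r)}.
\end{equation}
Its operator is the square of that of $\kappa_{\sqrt r}$, so it is positive semidefinite. At $r=\rho$, the first term equals $\log N$. Put $v=d\rho^2$. Then $\min(\log N,d/2)\le v\le2\log N$, so $v\to\infty$ in (i) and (ii).

(i) Let $\nu$ be the expected counting measure of $(X_i,X_j)$ over ordered matched pairs, divided by $2\E|M|$. Then $\nu\le2N\mu\otimes\mu$, and each marginal of $\nu$ is at most $2\mu$. Jensen's inequality gives $\int\log\kappa_\rho\,d\nu\le\log(2N)$, and the marginal bound gives $\int\|x\|^2d\nu\ge d-2\sqrt{2d}$. By \eqref{eq:mehler},
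\[
\overline D\ge2(1-\rho)(d-2\sqrt{2d})-\frac{2(1-\rho^2)\log2}{\rho}=\{1-O(\rho v^{-1/2})\}D_N.
\]

(ii) For large $N$, define $r\in(0,\rho)$ by $1-r^2=(1-\rho^2)\exp(2v^{2/3}/d)$. Then
\[
\rho-r\le(\rho^2-r^2)/\rho=O\{(1-\rho)\rho v^{-1/3}\}.
\]
Hence $C_N:=2d(1-r)(1+\rho v^{-1/3})$ equals $\{1+o(\rho)\}D_N$. Under $\kappa_r$, the variable $\log\kappa_r(X,X')$ has mean $\log N-v^{2/3}$ and variance $dr^2\le v$. Thus $\kappa_r(X,X')/N\to0$ in probability. Also $\|X-X'\|^2\sim2(1-r)\chi_d^2$ and $d\rho v^{-1/3}=\sqrt d\,v^{1/6}$, so $P(\|X-X'\|^2\le C_N)\to1$. Proposition~\ref{prop:sample} gives $\E\theta(G_N)\to0$. Now apply Theorem~\ref{thm:general} conditionally on the covariates, with $t\to\infty$ slowly enough.

(iii) Here $D_N$ has order $N^{-2/d}$. Fix $L$, and let $n_i$ count the other units within squared distance $LD_N$ of unit $i$. The Gaussian density is bounded, so $\E n_i^2=O(1)$. Given the covariates, \eqref{eq:psd} implies $\Pi_{ij}\le(\Pi_{ii}+\Pi_{jj})/2$. The expected number of matched pairs within squared distance $LD_N$ is therefore at most
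\[
\tfrac12\E\sum_i\Pi_{ii}n_i\le\tfrac12(\E\tr\Pi)^{1/2}\Big(\E\sum_in_i^2\Big)^{1/2}=o(N).
\]
Thus $\liminf\overline D/D_N\ge L$ for every $L$.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:block}]
Choose a uniform unit, and then $b-1$ distinct other members of its block uniformly. Their covariates are exchangeable and have marginals $\mu$. Given the covariates, each ordered tuple is selected with probability at most $1/N$, so the joint density relative to $\mu^{\otimes b}$ is at most $N^{b-1}$.

Let $\Sigma$ be the joint covariance, and write the expected squared distance between two members as $2d(1-r)$. The trace of $\Sigma$ is at most $db$ on the $d$-dimensional subspace of equal components, and equals $d(b-1)(1-r)$ on its orthogonal complement. Hadamard's inequality and the arithmetic--geometric mean inequality give $\det\Sigma\le b^d(1-r)^{d(b-1)}$. Since Gaussian laws maximize entropy at a given covariance, the relative entropy of the tuple with respect to $\mu^{\otimes b}$ is at least $-\frac12\log\det\Sigma$. It is also at most $(b-1)\log N$. Hence $1-r\ge b^{-1/(b-1)}N^{-2/d}$, and $2dN^{-2/d}=(1+\rho)D_N$ gives the claim.
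\end{proof}

\end{document}
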